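\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand\given[1][]{\:#1\vert\:}

\begin{document}
\title{A Direct Proof of Strict Improvement for Target Robust Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Direct Proof for Target Robust Discriminant Analysis}
\institute{}
\maketitle

\begin{abstract}
A classifier that is adapted to unlabelled data from a new domain may end up worse than it started. For linear and quadratic discriminant analysis, Kouw and Loog proposed a minimax estimator whose risk on the given target samples is almost surely \emph{strictly} smaller than that of the source classifier. Their proof analyses a saddle point, using Sion's minimax theorem, strict convexity and the formulas for weighted maximum likelihood estimates. We give a proof that needs none of these. Multiplying the source model by the exponential of a linear function changes its risk by the same amount under \emph{every} labelling, and one derivative shows that this amount can be made negative.
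\keywords{Domain Adaptation \and Discriminant Analysis \and Exponential Tilting}
\end{abstract}

\section{Introduction}\label{intro}
In domain adaptation, a classifier is fitted to labelled samples from a \emph{source domain} and then adjusted to unlabelled samples from a \emph{target domain}. Without target labels, it is hard to tell whether the adjustment helps. The Target Robust (TR) estimator of Kouw and Loog \cite{kouw2021target} therefore compares each candidate with the source classifier under the labelling least favourable to that candidate. Their main theorem says that, for discriminant analysis, the resulting estimate has a strictly smaller empirical target risk than the source estimate, with probability one. No relation between the two domains is assumed.

\paragraph{}
We give a simpler proof of this theorem, for both the linear and the quadratic case. The original argument has to characterize the solution of the minimax problem. However, the TR estimate does at least as well in the worst case as any other candidate, so it suffices to write down one candidate that beats the source classifier under all labellings. We choose it such that its likelihood ratio to the source model does not depend on the class. The labels then drop out, and with them the maximization. The proof consists of completing a square and taking a derivative.

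\section{Target Robust Estimator}\label{trr}
We adopt the setting of \cite{kouw2021target}. Features lie in $\mathbb{R}^D$ and there are $K$ classes. The target samples $z=(z_1,\dots,z_m)$ are drawn i.i.d., independently of the labelled source data. A labelling $q\in\Delta_{K-1}^m$ gives sample $j$ the class weights $q_{jk}\geq 0$, with $\sum_{k} q_{jk}=1$. The unknown true labelling $u$, encoded by zeros and ones, is one such $q$.

For a joint model $p(x,k\given\theta)$ with parameters $\theta\in\Theta$, the empirical target risk is the average negative log-likelihood
\begin{align}
\hat{R}(\theta\given z,q)\triangleq-\frac{1}{m}\sum_{j=1}^{m}\sum_{k=1}^{K}q_{jk}\log p(z_j,k\given\theta)\,.
\end{align}
Let $\hat{\theta}^{\mathcal S}\in\Theta$ be the maximum likelihood estimate on the source data, which, as in \cite{kouw2021target}, is taken to exist. A \emph{TR estimate} $\hat{\theta}^{\mathcal T}$ is a minimizer over $\Theta$ of the worst-case difference in risks,
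\begin{align}
W(\theta)\triangleq\max_{q\in\Delta_{K-1}^m}\Big[\hat{R}(\theta\given z,q)-\hat{R}(\hat{\theta}^{\mathcal S}\given z,q)\Big]\,.
\end{align}
Since $u$ is a labelling and $\hat{\theta}^{\mathcal T}$ is a minimizer, every $\theta\in\Theta$ satisfies
\begin{align}
\hat{R}(\hat{\theta}^{\mathcal T}\given z,u)-\hat{R}(\hat{\theta}^{\mathcal S}\given z,u)\ \leq\ W(\hat{\theta}^{\mathcal T})\ \leq\ W(\theta)\,.\label{compare}
\end{align}

\section{Discriminant Analyses}\label{case_da}
From here on, the model is
\begin{align}
p(x,k\given\theta)=\pi_k\,\mathcal{N}(x\given\mu_k,\Sigma_k)\,.
\end{align}
In \emph{quadratic discriminant analysis} (QDA), $\Theta$ contains all choices of positive priors $\pi_k$ that sum to one, means $\mu_k\in\mathbb{R}^D$ and positive definite covariance matrices $\Sigma_k$. In \emph{linear discriminant analysis} (LDA), $\Theta$ is the subset on which $\Sigma_1=\dots=\Sigma_K$. We treat both at once.

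\subsection{Performance Improvement Guarantee}
The following is Theorem 1 of \cite{kouw2021target}. A distribution is called continuous if its features have a density on $\mathbb{R}^D$.

\begin{theorem}\label{thm:main}
Suppose that the target distribution is continuous and that $m>D$. For both LDA and QDA, with probability one, every TR estimate satisfies
\[
\hat{R}(\hat{\theta}^{\mathcal T}\given z,u)\ <\ \hat{R}(\hat{\theta}^{\mathcal S}\given z,u)\,.
\]
\end{theorem}

\begin{proof}
Let $\pi_k,\mu_k,\Sigma_k$ be the components of $\hat{\theta}^{\mathcal S}$ and let $\bar z=\frac1m\sum_{j}z_j$. For $t\in\mathbb{R}^D$, completing the square gives
\begin{align}
e^{t^\top(x-\bar z)}\,\pi_k\,\mathcal{N}(x\given\mu_k,\Sigma_k)=w_k(t)\,\mathcal{N}(x\given\mu_k+\Sigma_kt,\,\Sigma_k)\,,\label{tilt}
\end{align}
where
\[
w_k(t)\triangleq\pi_k\exp\big(t^\top(\mu_k-\bar z)+\tfrac12\,t^\top\Sigma_kt\big)\,.
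\]
Put $c(t)\triangleq\sum_k w_k(t)$, and let $\theta_t$ have priors $w_k(t)/c(t)$, means $\mu_k+\Sigma_kt$ and covariance matrices $\Sigma_k$. The covariance matrices are unchanged, so $\theta_t\in\Theta$ for LDA as well as for QDA.

Equation \ref{tilt} says that $p(x,k\given\theta_t)/p(x,k\given\hat{\theta}^{\mathcal S})=e^{t^\top(x-\bar z)}/c(t)$, whatever the class $k$. Hence, for every labelling $q$,
\begin{align}
\hat{R}(\theta_t\given z,q)-\hat{R}(\hat{\theta}^{\mathcal S}\given z,q)=\log c(t)-\frac1m\sum_{j=1}^m t^\top(z_j-\bar z)=\log c(t)\,.\label{gain}
\end{align}

Now $c(0)=1$ and $\nabla c(0)=\sum_k\pi_k\mu_k-\bar z$. Given the source data and $z_1,\dots,z_{m-1}$, this gradient vanishes for just one value of $z_m$, so it is non-zero with probability one. A small step $t$ against the gradient then has $c(t)<1$. By \eqref{gain} we have $W(\theta_t)=\log c(t)<0$, and \eqref{compare} gives the claim. \qed
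\end{proof}

\subsection{Existence of the Estimate}
The proof above is complete, and it applies to every minimizer of $W$, so uniqueness is not needed. The statement in \cite{kouw2021target} presupposes that there is a minimizer. For completeness we verify this as well. It is the only place where $m>D$ is used.

\begin{proposition}\label{prop:exist}
Under the assumptions of Theorem \ref{thm:main}, $W$ almost surely attains its minimum on $\Theta$.
\end{proposition}

\begin{proof}
For each $j\leq D$, the sample $z_{j+1}$ almost surely avoids the affine hull of $z_1,\dots,z_j$. The samples then lie in no hyperplane, so the matrix $C=\frac1m\sum_j(z_j-\bar z)(z_j-\bar z)^\top$ has smallest eigenvalue $\varepsilon>0$.

Take any $\theta\in\Theta$ with $W(\theta)\leq0$, and now write $\pi_k,\mu_k,\Sigma_k$ for its components. The labelling that assigns all samples to class $k$ shows that
\[
-2\log\pi_k+\log\det\Sigma_k+\operatorname{tr}(\Sigma_k^{-1}C)+(\mu_k-\bar z)^\top\Sigma_k^{-1}(\mu_k-\bar z)\leq b_k\,,
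\]
where $b_k$ does not depend on $\theta$. In terms of the eigenvalues $\lambda_1,\dots,\lambda_D$ of $\Sigma_k$, this implies
\[
-2\log\pi_k+\sum_{d=1}^D\Big(\log\lambda_d+\frac{\varepsilon}{\lambda_d}\Big)+\frac{\|\mu_k-\bar z\|^2}{\max_d\lambda_d}\leq b_k\,.
\]
Each of these $D+2$ terms is bounded below, by $0$ or by $1+\log\varepsilon$, and therefore each is also bounded above. This keeps $\pi_k$ away from $0$, confines the $\lambda_d$ to a compact subinterval of $(0,\infty)$, and consequently bounds $\mu_k$.

So the set $\{W\leq0\}$, which contains $\hat{\theta}^{\mathcal S}$, lies in a compact subset of $\Theta$. The risk is linear in $q$, which makes $W$ the maximum of $K^m$ continuous functions, one for each labelling by zeros and ones. Hence $W$ is continuous and attains a minimum on that compact subset. Outside it, $W$ is positive, so the minimum is global. \qed
\end{proof}

\section{Discussion}\label{disc}
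The proof of Theorem \ref{thm:main} shows somewhat more than was claimed. It never uses that $\hat{\theta}^{\mathcal S}$ maximizes the source likelihood, so any estimate in $\Theta$ computed from the source data will do, for instance one with regularized covariance matrices. Of the target distribution, it uses only that single points have probability zero. Moreover, by \eqref{compare} and \eqref{gain}, the improvement is at least $-\log c(t)$ for every $t$. This bound can be evaluated from the source parameters and the target average, without solving the minimax problem.

The proof also shows a limit of the guarantee. Because the likelihood ratio does not depend on the class, $\theta_t$ has the same class posteriors as $\hat{\theta}^{\mathcal S}$. A strictly smaller risk under all labellings can thus be reached without altering a single prediction. The TR estimate itself may well alter predictions, but the strict inequality alone is no evidence that it classifies better. This agrees with the experiments in \cite{kouw2021target}, where smaller risks did not always come with a larger area under the ROC curve.

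\subsection{Related Work}\label{sect:rel}
The estimator and Theorem \ref{thm:main} are due to Kouw and Loog \cite{kouw2021target}, with an earlier version in \cite{kouw2017target}. Their proof follows Loog's argument for semi-supervised LDA \cite{loog2016contrastive}. That argument first needs the objective to be convex in the parameters, which \cite{loog2016contrastive} obtains from the canonical parametrization of the Gaussian family. It then applies Sion's theorem \cite{sion58} to get a saddle point, and strict convexity to conclude that equal risks force $\hat{\theta}^{\mathcal T}=\hat{\theta}^{\mathcal S}$. Next, the closed-form estimates identify the total mean of each model with a sample average. Finally, the two averages differ almost surely. Krijthe and Loog likewise rely on Sion's theorem and strict convexity to obtain improvements for certain margin-based losses \cite{krijthe2018pessimistic}.

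Of these steps we retain only the last, and the insight that a mismatch between $\sum_k\pi_k\mu_k$ and $\bar z$ drives the improvement belongs to those works. Before them, Loog had used such a mismatch to adjust the class means of the nearest mean classifier \cite{loog2010constrained}. Mey and Loog offer the intuition that generative models admit safe improvements because their likelihood involves the marginal distribution of the features \cite{mey2019improvability}. The candidate $\theta_t$ changes exactly this marginal.

The identity in \eqref{tilt} is the classical exponential tilt, or Esscher transform \cite{esscher1932}, of a Gaussian. That a moment generating function such as $c$ drops below one when the mean is non-zero is familiar from Chernoff's bound \cite{chernoff1952}. In domain adaptation, Maity et al.\ use class-dependent tilts as a model of how the target distribution differs from the source distribution, with shifted Gaussian classes as an example \cite{maity2023understanding}. Here the tilt is shared by all classes and serves only as a point of comparison, so nothing is assumed about the actual shift. We are not aware of an earlier use of it to prove Theorem \ref{thm:main}.

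\section{Conclusion}\label{conc}
The strict improvement of Target Robust discriminant analysis follows from the fact that LDA and QDA models are closed under exponential tilting of the features. A tilt changes the target risk equally for all labellings, and a small tilt towards the target average lowers it. No minimax theorem, convexity argument or description of the worst-case labelling is required.

\begin{thebibliography}{10}

\bibitem{chernoff1952}
Chernoff, H.: A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. Annals of Mathematical Statistics \textbf{23}(4), 493--507 (1952)

\bibitem{esscher1932}
Esscher, F.: On the probability function in the collective theory of risk. Skandinavisk Aktuarietidskrift \textbf{15}, 175--195 (1932)

\bibitem{kouw2017target}
Kouw, W.M., Loog, M.: Target contrastive pessimistic risk for robust domain adaptation. arXiv:1706.08082 (2017)

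\bibitem{kouw2021target}
Kouw, W.M., Loog, M.: Target robust discriminant analysis. In: Structural, Syntactic, and Statistical Pattern Recognition (S+SSPR 2020). Springer (2021). arXiv:1806.09463

\bibitem{krijthe2018pessimistic}
Krijthe, J.H., Loog, M.: The pessimistic limits and possibilities of margin-based losses in semi-supervised learning. In: Advances in Neural Information Processing Systems (2018). arXiv:1612.08875

\bibitem{loog2010constrained}
Loog, M.: Constrained parameter estimation for semi-supervised learning: the case of the nearest mean classifier. In: Machine Learning and Knowledge Discovery in Databases (ECML PKDD). Springer (2010)

\bibitem{loog2016contrastive}
Loog, M.: Contrastive pessimistic likelihood estimation for semi-supervised classification. IEEE Transactions on Pattern Analysis and Machine Intelligence \textbf{38}(3), 462--475 (2016)

\bibitem{maity2023understanding}
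Maity, S., Yurochkin, M., Banerjee, M., Sun, Y.: Understanding new tasks through the lens of training data via exponential tilting. In: International Conference on Learning Representations (2023). arXiv:2205.13577

\bibitem{mey2019improvability}
Mey, A., Loog, M.: Improvability through semi-supervised learning: a survey of theoretical results. arXiv:1908.09574 (2019)

\bibitem{sion58}
Sion, M.: On general minimax theorems. Pacific Journal of Mathematics \textbf{8}(1), 171--176 (1958)

\end{thebibliography}

\end{document}
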